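# The Smoothed Complexity of *k*-Means Is Quadratic in the Inverse Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lloyd's $k$-means method can take exponentially many iterations, but takes only polynomially many in expectation once the data are perturbed by Gaussian noise of standard deviation $\sigma$. The best known polynomial bound is $O(n^{34}k^{34}d^{8}\log^4 n/\sigma^{6})$, and the true dependence on the noise has remained unknown. We determine it up to logarithmic factors in every dimension $d\ge2$. We prove that the expected number of iterations is $O(n^{11}k^2d^4\log^2k/\sigma^2)$. We also construct planar instances with $\mathrm{polylog}(1/\sigma)$ points on which the method still needs $\sigma^{-2}/\mathrm{polylog}(1/\sigma)$ iterations after the perturbation. The lower bound extends to hard clustering under every smooth, nondegenerate Bregman divergence.

## 1 Introduction and Background

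Given points $X_1,\dots,X_n\in\mathbb R^d$, the $k$-means problem asks for clusters $C_1,\dots,C_k$, with means $c_1,\dots,c_k$, that minimize
$$\Psi=\sum_{j=1}^k\sum_{X_i\in C_j}\|X_i-c_j\|^2 .$$
The standard heuristic is the alternating method of Lloyd (1982), which usually stops quickly. Worst-case analysis does not explain this. The general upper bound on the number of iterations is $n^{O(kd)}$ (Inaba et al., 1994). Arthur and Vassilvitskii (2006) found superpolynomial runs, and Vattani (2011) found exponential runs in the plane.

Smoothed analysis (Spielman and Teng, 2004) asks how much of this behavior survives noise of size $\sigma$. Arthur and Vassilvitskii (2009) gave a high-probability bound that is quadratic in $1/\sigma$ but carries a factor $n^{O(k)}$. Manthey and Röglin (2009) gave a bound polynomial in $n^{\sqrt k}$ and $1/\sigma$. Arthur, Manthey and Röglin (2011) obtained the first fully polynomial bound, $O(n^{34}k^{34}d^8\log^4n/\sigma^6)$. To our knowledge it has not been improved, and no lower bound has come close to its exponent of $\sigma$. That exponent measures how much precision a slow instance requires. For the simplex method, it was determined by Bach and Huiberts (2025).

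In this paper we show that the exponent for $k$-means is exactly two. The upper bound, $O(n^{11}k^2d^4\log^2k/\sigma^2)$, improves on Arthur et al. (2011) in all four parameters. We keep their transition graphs and their distinction between balanced and unbalanced clusters. The new step is to show that an iteration with little progress places the data near an algebraic set of high codimension, at a distance that does not depend on the diameter of the data.

The lower bound makes Lloyd's method descend a long, repeatedly folded valley. Like Vattani (2011), we use a chain of geometrically growing gadgets. The valley is a weighted relative of Nesterov's Chebyshev–Rosenbrock functions (Gürbüzbalaban and Overton, 2012). What is new is the rate: each gadget doubles the running time while enlarging the instance by a factor of only $\sqrt2$.

We first fix conventions and recall the tools we need. Throughout, $C$ and $O(\cdot)$ denote absolute constants unless stated otherwise, and $\|\cdot\|$ is the Euclidean norm.

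**Lloyd's method.** An iteration assigns each point to its nearest center, with ties going to the smallest index. It then discards centers that received no point and moves the others to the means of their clusters. The method stops when an iteration leaves the partition unchanged. For any finite set $A$ with mean $\bar x$,
$$\sum_{x\in A}\|x-c\|^2=\sum_{x\in A}\|x-\bar x\|^2+|A|\,\|\bar x-c\|^2. \tag{1}$$
So $\Psi$ strictly decreases whenever a center moves, and a run has at most $k^n+1$ iterations. We write $T(X)$ for the largest number of iterations over all choices of initial centers.

**Bregman divergences.** A differentiable, strictly convex $\phi$ defines $d_\phi(x,c)=\phi(x)-\phi(c)-\langle\nabla\phi(c),x-c\rangle$. The mean is the best center of a cluster under every such divergence. Bregman hard clustering (Banerjee et al., 2005) is therefore Lloyd's method with $d_\phi$ used in the assignment step.

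**Real algebraic sets.** The common zero set of any number of polynomials of degree at most $3$ in $v$ variables has at most $5^v$ connected components (Milnor, 1964). Any two points of a component are joined within it by a continuous path that is smooth at all but finitely many points (Bochnak et al., 1998). We also use Sard's theorem, that almost every value of a smooth map between manifolds is regular.

## 2 A Folded Valley for *k*-Means

Let $F_0(x)=\min\{|2x-1|,1\}$, and consider the function
$$U(x_0,\dots,x_L)=\sum_{j=1}^L2^{j-1}\big(x_{j-1}-F_0(x_j)\big)^2-2^{L+1}\tau x_L$$
for a small $\tau>0$. Along its valley $x_{j-1}=F_0(x_j)$, a single sweep of $x_L$ makes $x_0$ oscillate about $2^L$ times. We build an instance on which Lloyd's method moves $x_j$ roughly in the direction $-2^{-j}\partial_jU$. Since $\Psi$ scales as the square of length, the variable $x_j$ is realized at length scale $2^{j/2}$. The function $U$ only motivates the construction and is not used in the proofs, which appear in Appendix A.

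**Parameters.** Let $L$ be a sufficiently large integer, and put
$$\tau=L^{-2},\quad\omega=L^{-4},\quad\lambda=\omega^2,\quad\kappa=\omega^5,\quad h=L^{-23},\quad W=h^{-4},\quad\ell_j=2^{j/2}.$$
Note that $\kappa/\lambda=\omega^3$ and $\kappa\omega=h/L$. Also put
$$u_\pm=\frac{1\mp\sqrt2\lambda}{1\pm\sqrt2\lambda},\qquad\beta_\pm=\omega(1+u_\pm).$$
Let $F(x)$ be the average of $F_0$ over $[x-\omega,x+\omega]$. Then $|F-F_0|\le\omega$ and $|F'|\le2$, and $F'$ is $(2/\omega)$-Lipschitz. Let $\bar F$ be $F_0$ with its values truncated to $[4\omega,1-4\omega]$.

**Anchors and ramps.** Place $k=2L+2$ *anchors* $P_0<Q_0<P_1<\dots<P_L<Q_L$ on the horizontal axis, with $Q_j-P_j=2\ell_j$ and $P_j-Q_{j-1}=2\omega\ell_j$. They are the initial centers.

A *ramp* $\alpha$ will be a short row of data points near a base point $p_\alpha$, which lies on the vertical bisector of two consecutive anchors. Let $D_\alpha$ be the distance between these anchors. Table 1 lists the ramps.

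*Table 1. The ramps and their constants.*

| Ramp $\alpha$ | Left, right anchor | Height of $p_\alpha$ | Step $h_\alpha$ | Scale $m_\alpha$ |
|---|---|---|---|---|
| $j$, for $0\le j\le L$ | $P_j,\ Q_j$ | $(-1)^j\ell_j$ | $h$ | $4\ell_j^2/h$ |
| $(j,\pm)$, for $1\le j\le L$ | $Q_{j-1},\ P_j$ | $(-1)^{j+1}u_\pm\omega\ell_j$ | $\beta_\pm h/4$ | $\beta_\pm\ell_j^2/h$ |

Define $g_\alpha\in(\mathbb R^2)^k$ to have entry $p_\alpha-a$ at the right anchor $a$ of $\alpha$, entry $a'-p_\alpha$ at its left anchor $a'$, and zeros elsewhere. Direct computation gives
$$\|g_j\|^2=4\ell_j^2,\qquad\langle g_{j,\pm},g_j\rangle=\beta_\pm\ell_j^2,\qquad\langle g_{j,\pm},g_{j-1}\rangle=\omega\ell_j\ell_{j-1}(1-u_\pm)=\pm\lambda\beta_\pm\ell_j^2. \tag{2}$$
Inner products among $g_{j,+}$ and $g_{j,-}$ are $O(\omega^2\ell_j^2)$, and all others vanish.

**Responses, values and inputs.** Give each ramp a *response function*:
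$$R_{j,\pm}(w)=\frac{\kappa}{2\lambda}\big(3w\pm F(w)\big),\qquad R_j(w)=w-\kappa\psi_j(w),$$
$$\psi_j(w)=\mathbb 1_{j\ge1}\Big(\frac{3w}{\lambda}+F(w)F'(w)\Big)+2w\,\mathbb 1_{j<L}-2\tau\,\mathbb 1_{j=L}.$$
The slope of $R_{j,\pm}$ lies in $[\omega^3/2,5\omega^3/2]$, and $\psi_j$ is $O(\omega^{-2})$-Lipschitz. Hence every $R_\alpha$ is an increasing, $2$-Lipschitz bijection of $\mathbb R$.

Given integers $N_\alpha$, define the *value* and the *input* of a ramp by
$$z_\alpha=z^0_\alpha+h_\alpha N_\alpha,\qquad I_\alpha=I_\alpha^0+m_\alpha^{-1}\sum_{\alpha'}\langle g_\alpha,g_{\alpha'}\rangle N_{\alpha'}.$$
Write $x_j=z_j$ and $y_j^\pm=z_{j,\pm}$. The initial values $z^0$ are $(x_0,\dots,x_L)=(1,\dots,1,0,\tfrac12)$ and $y_j^\pm=R_{j,\pm}(x_j\pm\lambda x_{j-1})$. By (2), the constants $I^0_\alpha$ can be chosen so that
$$I_j=x_j+(y_j^++y_j^-)+2\lambda(y_{j+1}^+-y_{j+1}^-), \tag{3}$$
$$I_{j,\pm}=x_j\pm\lambda x_{j-1}+O\big(|z_{j,+}-z^0_{j,+}|+|z_{j,-}-z^0_{j,-}|\big), \tag{4}$$
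where terms for nonexistent ramps are omitted. The factor $2$ in (3) is $\ell_{j+1}^2/\ell_j^2$, and it matches the slope of $F_0$.

**The data.** For each ramp $\alpha$ and integer $i$, let $\theta_{\alpha,i}=R_\alpha^{-1}\big(z_\alpha^0+(i-\tfrac12)h_\alpha\big)$. Whenever $\theta_{\alpha,i}\in[-3,3]$, place a data point at
$$p_\alpha+(t_{\alpha,i},0),\qquad t_{\alpha,i}=\frac{m_\alpha(I^0_\alpha-\theta_{\alpha,i})}{WD_\alpha}.$$
The *reference partition* gives this point to the right anchor if $i\le0$ and to the left anchor otherwise. Each anchor also receives $W$ coincident *heavy* points, placed so that its reference cluster has mean exactly at the anchor.

A partition is *admissible* if every heavy point is with its own anchor and every ramp point is with one of its two anchors. For such a partition, $N_\alpha$ is the number of points of $\alpha$ on the right, minus that number in the reference partition. We regard the reference partition as the state at time $0$, and the plane as a subspace of $\mathbb R^d$.

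The first lemma says that an iteration applies the response functions and rounds the results.

**Lemma 2.1.** *Move each data point by at most $h^6$ in $\mathbb R^d$. Suppose the centers are the anchors (with $N=0$) or the means of an admissible partition, and that all inputs lie in $[-2,2]$. Then the next partition is admissible, and its values satisfy*
$$|z'_\alpha-R_\alpha(I_\alpha)|\le h_\alpha/2+O(h^2).$$
*This remains true if each squared distance in the assignment step is multiplied by an arbitrary factor in $[1-h^6,1+h^6]$.*

The rounding is useful. It keeps $x_j$ still unless the force on it exceeds all error terms, so errors cannot accumulate over exponentially many iterations. Define $e_j=x_{j-1}-\bar F(x_j)$ for $1\le j\le L$. Call a state *good* if its partition is admissible and, for $1\le j\le L$,
$$|e_j|\le\tau,\qquad|y_j^\pm-R_{j,\pm}(x_j\pm\lambda x_{j-1})|\le h/100 .$$

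**Lemma 2.2.** *In the setting of Lemma 2.1, the initial state is good. If a state is good and $x_L\in[0,1]$, then the next state is good, no $x_j$ changes by more than $\kappa$, and at least one $x_j$ changes.*

The method can therefore neither leave the valley nor stop inside it. Counting the folds gives the lower bound.

**Theorem 2.3.** *For every $d\ge2$ and every sufficiently small $\rho>0$, there are $n\le\log^C(1/\rho)$ points in $[0,1]^d$ and $k=O(\log(1/\rho))$ initial centers with the following property. If each point is moved arbitrarily by at most $\rho$, Lloyd's method takes at least $\rho^{-2}/\log^C(1/\rho)$ iterations.*

**Corollary 2.4.** *Fix $d\ge2$. As $\sigma\to0$, there are instances in $[0,1]^d$ with $\mathrm{polylog}(1/\sigma)$ points and fixed initial centers on which, after independent $\mathcal N(0,\sigma^2I)$ perturbations, Lloyd's method takes $\sigma^{-2}/\mathrm{polylog}(1/\sigma)$ iterations with probability $1-o(1)$. The same holds for Bregman hard clustering under any fixed $\phi$ whose Hessian is Lipschitz and positive definite near some point of $(0,1)^d$.*

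**Remark.** Rounding to a grid is also a perturbation. Theorem 2.3 thus gives $\mathrm{polylog}(M)$ points of $\{0,\dots,M\}^2$ that require $M^2/\mathrm{polylog}(M)$ iterations. The exponent of $M$ in the $\mathrm{poly}(n,d)\,M^2$ bound of Har-Peled and Sadri (2005) for grid points is therefore optimal as well.

## 3 Theoretical Analysis

We now prove the matching upper bound in the usual smoothed model. Proofs are in Appendix B.

**A 1.** *The points $X_i\sim\mathcal N(\mu_i,\sigma^2I_d)$ are independent, with $\mu_i\in[0,1]^d$, $0<\sigma\le1$, $d\ge2$ and $2\le k\le n$.*

Let $\Delta$ be the smallest decrease of $\Psi$ in an iteration that changes the partition, taken over all runs and excluding the first iteration of each. We aim to bound $\mathbb P(\Delta\le\varepsilon)$. Fix $\varepsilon>0$ and set
$$\eta=\sqrt{n\varepsilon},\qquad\vartheta=d^{3/2}\eta/\sigma .$$

**Definition 3.1** (Transition graph; Arthur et al., 2011)**.** The transition graph of an iteration has a vertex for each cluster that changes. It has an edge $i\to j$ labeled $e$ for each point $X_e$ that moves from cluster $i$ to cluster $j$. Let $b_j$ be the indegree of $j$ minus its outdegree, and call $j$ *balanced* if $b_j=0$. For vectors $x=(x_e)$ indexed by edges, put $S_j(x)=\sum_{e\text{ into }j}x_e-\sum_{e\text{ out of }j}x_e$.

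Let $c_j$ be the means before the iteration, and let $C_j'$ and $c_j'$ be the clusters and means after it. An edge $e:i\to j$ has *gain* $\|X_e-c_i\|^2-\|X_e-c_j\|^2\ge0$. A vertex $j$ has *residual*
$$r_j=S_j(X)-b_jc_j=|C_j'|\,(c_j'-c_j),$$
which is zero if the cluster becomes empty. By (1), the decrease of $\Psi$ is the total gain plus $\sum_j|C'_j|\|c_j'-c_j\|^2$. If the decrease is at most $\varepsilon$, Cauchy–Schwarz gives
$$\text{total gain}\le\varepsilon,\qquad\sum_j\|r_j\|\le\eta. \tag{5}$$

So the moving points nearly lie on bisectors, and they nearly determine the unbalanced centers. One could substitute the approximate centers $S_j(X)/b_j$ into the bisector equations. However, a small error in two nearby centers moves their bisector a long way at distant points, and this costs extra powers of $1/\sigma$. We instead keep the centers fixed and move the *points* until the equations hold exactly.

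We then need the following bound for neighborhoods of algebraic sets. Related Euclidean bounds are due to Lotz (2015) and Basu and Lerario (2023). Using the $\ell_1$ distance gives a short proof that allows auxiliary variables.

**Lemma 3.2.** *Let $V\subset\mathbb R^N\times\mathbb R^p$ be the zero set of $p+s$ polynomials of degree at most $3$ whose gradients are linearly independent at every point of $V$, where $s\ge1$ and $p\le6s$. Let $Y\in\mathbb R^N$ have independent coordinates with densities at most $1/\sigma$. Then*
$$\mathbb P\big(\exists(x,y)\in V:\ \|x-Y\|_1\le r\big)\le\Big(\frac{CNr}{s^2\sigma}\Big)^{s}.$$

We first dispose of some simple coincidences. A *local relation* is an inequality
$$\big|\,\|X_e-A\|-\|X_e-B\|\,\big|\le3\eta$$
involving at most four data points in all, where $A$ and $B$ are linear combinations of data points with coefficients in $\{0,\pm1,\pm\frac12,\pm\frac13\}$. We require that some point other than $X_e$ occurs in exactly one of $A$ and $B$, and we call any such point *free*. Consider three events.

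- **(E1)** Two disjoint nonempty sets of data points, lying in opposite closed half-spaces of a hyperplane, have means within $4\eta$ of each other.
- **(E2)** A nonempty signed sum of at most $4d$ distinct data points has norm at most $\eta$.
- **(E3)** Two local relations hold, and the second has a free point not involved in the first.

Events of this kind also appear in Arthur and Vassilvitskii (2009) and Arthur et al. (2011).

**Lemma 3.3.** *Under A 1, each of (E1), (E2) and (E3) has probability at most $(Cn^4\vartheta)^2$.*

Now let $G$ be a connected component of a transition graph, with $m$ edges and $z$ vertices. As a function of $G$, fix a root $o$ of minimum degree $D$. Fix also a spanning tree that contains an edge from $o$ to each of its neighbors.

- If $o$ is unbalanced, let $E^*$ be the set of non-tree edges not incident to $o$, and put $s(G)=|E^*|$.
- If $o$ is balanced, let $E^*$ be the set of all non-tree edges, and put $s(G)=|E^*|-d$.

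We associate an algebraic set $V_G$ with $G$. Its main variable is $x\in\mathbb R^{md}$. Its auxiliary variables are $\gamma_j\in\mathbb R^d$ for balanced $j$ and $w_e\in\mathbb R$ for $e\in E^*$. For unbalanced $j$, the symbol $\gamma_j$ stands for $S_j(x)/b_j$. The equations are
$$\begin{aligned}&S_j(x)=0&&\text{for balanced }j\ne o,\\ &\|x_e-\gamma_i\|^2=\|x_e-\gamma_j\|^2,\quad w_e\|\gamma_i-\gamma_j\|^2=1&&\text{for }e\in E^*\text{ with endpoints }i,j.\end{aligned} \tag{6}$$
Call $G$ *overdetermined* if $z\le\min\{m,k\}$, every balanced vertex has degree greater than $4d$, and $s(G)\ge\max\{2,m/4\}$.

**Lemma 3.4.** *Suppose none of (E1)–(E3) occurs, and an iteration other than the first decreases $\Psi$ by at most $\varepsilon$. Then every component $G$ of its transition graph is overdetermined. Moreover, $(X_e)_{e\in G}$ is within $\ell_1$ distance $3m\sqrt d\,\eta$ of the main coordinates of a point of $V_G$.*

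A union bound over $G$ now controls the smallest decrease.

**Theorem 3.5.** *Under A 1, $\ \mathbb P(\Delta\le\varepsilon)\le Cn^9k^2d^3\,\varepsilon/\sigma^2$ for every $\varepsilon>0$.*

**Theorem 3.6.** *Under A 1,*
$$\mathbb E\,T(X)=O\Big(\frac{n^{11}k^2d^4\log^2k}{\sigma^2}\Big).$$
*For each fixed $d\ge2$, a bound of the form $\mathbb E\,T(X)\le\mathrm{poly}(n,k)\,\sigma^{-a}$ holds for all instances satisfying A 1 if and only if $a\ge2$.*

**Remark.** Theorem 3.5 uses only that the coordinates are independent with densities at most $1/\sigma$. It needs neither Gaussian noise nor a bound on the diameter.

## 4 Discussion

The smoothed number of iterations of $k$-means grows as $\sigma^{-2}$, up to factors polynomial in the size of the instance. The two bounds have a common explanation. Up to such factors, the objective starts at order one and noise forces each iteration to lower it by $\sigma^2$, while the folded valley spends the objective at just this rate.

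We do not claim that the exponents of $n$, $k$ and $d$ are optimal. The lower bound is asymptotic, with a large power of the logarithm, and it uses prescribed initial centers. It says nothing about randomized seeding. Dimension one is not covered. Finally, our lower bound holds for smooth Bregman divergences, but our upper bound relies on the polynomial form of the Euclidean bisector equations.

## A Proofs of the Lower Bounds from Section 2

**Proof of Lemma 2.1.** Say that the anchors $P_j,Q_j$ and the ramps $j,(j,\pm)$ have level $j$. By the slope bounds on $R_\alpha$, every ramp has $O(1/h)$ points. At level $j$ we have $m_\alpha/D_\alpha=O(\ell_j/h)$, so $t_{\alpha,i}=O(h^3\ell_j)$. The heavy points lie within $O(\ell_j/(hW))=O(h^3\ell_j)$ of their anchor.

*The centers.* Write the center of a level-$j$ anchor $a$ as $a+\xi_a$. Before the perturbation, the sum of $x-a$ over its reference cluster is zero. Over its current cluster, that sum is therefore $\sum_\alpha N_\alpha g_\alpha[a]+O(h^2\ell_j)$, whose first term is $O(\ell_j/h)$. The cluster has $W+O(1/h)$ points, and the perturbation moves its mean by at most $h^6$. Hence
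$$\xi_a=W^{-1}\sum_\alpha N_\alpha g_\alpha[a]+O(h^6\ell_j)=O(h^3\ell_j). \tag{7}$$
This also holds at time $0$, where $\xi=0$ and $N=0$.

*Admissibility.* Distinct anchors of levels $j$ and $j'$ are at least $2\omega\max\{\ell_j,\ell_{j'}\}$ apart. The height of $p_\alpha$ is at most $D_\alpha$ in absolute value. So as one moves along the axis away from the two anchors of $\alpha$, the distance to $p_\alpha$ grows at rate at least $1/\sqrt5$.

If $\alpha$ has level $j$, a third anchor of level $j'$ is thus farther from $p_\alpha$ than its own anchors by at least $\frac\omega2\max\{\ell_j,\ell_{j'}\}$. All displacements and distortions change these distances by only $O(h^3\max\{\ell_j,\ell_{j'}\})$. Ramp points therefore go to one of their two anchors. Heavy points stay with their own anchor for the same reason.

*Thresholds.* Let $x$ be the perturbed $i$th point of a level-$j$ ramp $\alpha$, and let $c_l,c_r$ be its left and right centers. Expanding about $p_\alpha$, which is equidistant from the two anchors, and using (7),
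$$\tfrac12\big(\|x-c_l\|^2-\|x-c_r\|^2\big)=t_{\alpha,i}D_\alpha+\langle g_\alpha,\xi\rangle+O(h^6\ell_j^2)=\frac{m_\alpha}{W}(I_\alpha-\theta_{\alpha,i})+O(h^6\ell_j^2).$$
The permitted distortion adds another $O(h^6\ell_j^2)$. Since $m_\alpha\ge\ell_j^2$, the point goes right if $I_\alpha>\theta_{\alpha,i}+Ch^2$ and left if $I_\alpha<\theta_{\alpha,i}-Ch^2$.

For indices with $\theta_{\alpha,i}<-3$, imagine a point that is always on the right, and for those with $\theta_{\alpha,i}>3$, one that is always on the left. These points obey the same rule, as $I_\alpha\in[-2,2]$. They also agree with the reference partition, as $z_\alpha^0\in R_\alpha([-3,3])$.

Because $R_\alpha$ is increasing and $2$-Lipschitz, index $i$ goes right when $z^0_\alpha+(i-\frac12)h_\alpha<R_\alpha(I_\alpha)-2Ch^2$. It goes left when $z^0_\alpha+(i-\frac12)h_\alpha>R_\alpha(I_\alpha)+2Ch^2$. Counting indices gives $|z^0_\alpha+h_\alpha N'_\alpha-R_\alpha(I_\alpha)|\le h_\alpha/2+2Ch^2$. ∎

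**Proof of Lemma 2.2.** Initially $x_{j-1}=F_0(x_j)$, so $|e_j|\le4\omega\le\tau$, and the state is good.

Now take a good state with $x_L\in[0,1]$. All $x_j$ lie in $[-\tau,1+\tau]$ and all $y_j^\pm$ are $O(\omega^3)$. By (3) and (4), all inputs lie in $[-2,2]$, so Lemma 2.1 applies. Put
$$e_0=0,\qquad e_{L+1}=-\tau,\qquad s_j=F'(x_j),\qquad v_j=s_je_j-2e_{j+1}\quad(0\le j\le L).$$

*Motion of $x_j$.* For $|x|,|w|\le2$, the Lipschitz bounds on $F$ and $F'$ give
$$R_{j,+}(x+\lambda w)+R_{j,-}(x-\lambda w)=\kappa\big(3x/\lambda+wF'(x)+O(\omega)\big),$$
$$2\lambda\big(R_{j,+}(x+\lambda w)-R_{j,-}(x-\lambda w)\big)=\kappa\big(2F(x)+O(\omega)\big).$$
Since $I_j-x_j=O(\omega^3)$, we also have $\psi_j(I_j)=\psi_j(x_j)+O(\omega)$. Substituting into (3) shows that, up to an error of $3h/100+O(\kappa\omega)$, the response $R_j(I_j)$ equals
$$x_j+\kappa\Big[\mathbb 1_{j\ge1}\,s_j\big(x_{j-1}-F(x_j)\big)-2\,\mathbb 1_{j<L}\big(x_j-F(x_{j+1})\big)+2\tau\,\mathbb 1_{j=L}\Big].$$
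The bracket is $v_j+O(\omega)$, because $|F-\bar F|\le5\omega$. As $\kappa\omega=h/L$, Lemma 2.1 yields
$$|x_j'-x_j-\kappa v_j|\le2h/3. \tag{8}$$
The difference $x'_j-x_j$ is an integer multiple of $h$. If it is nonzero, (8) forces it to have the sign of $v_j$ and size at most $3\kappa|v_j|$. In all cases, then,
$$x_j'-x_j=a_jv_j\quad\text{for some }a_j\in[0,3\kappa]. \tag{9}$$
In particular $|x'_j-x_j|\le12\kappa\tau\le\kappa$.

*The bound on $e_j$.* If $\bar F(x'_j)\ne\bar F(x_j)$, the segment from $x_j$ to $x_j'$ contains a point of $[0,1]$ at distance more than $2\omega$ from $\{0,\frac12,1\}$. Then $F_0$ is affine on $[x_j-\omega,x_j+\omega]$, with slope $s_j=\pm2$. So we can always write $\bar F(x_j')-\bar F(x_j)=\zeta_js_j(x'_j-x_j)$, where $\zeta_j\in[0,1]$, and $\zeta_j=0$ unless $|s_j|=2$. By (9),
$$e_j'=(1-2a_{j-1}-4\zeta_ja_j)\,e_j+a_{j-1}s_{j-1}\,e_{j-1}+2\zeta_ja_js_j\,e_{j+1}.$$
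The absolute values of the three coefficients sum to at most one. Hence $|e'_j|\le\tau$.

*The bound on $y_j^\pm$.* By (4) and the bound on the steps, $I_{j,\pm}=x'_j\pm\lambda x'_{j-1}+O(\omega^3)$. The function $R_{j,\pm}$ is $O(\omega^3)$-Lipschitz, and $h_{j,\pm}=O(\omega h)$. By Lemma 2.1, the new value differs from $R_{j,\pm}(x_j'\pm\lambda x'_{j-1})$ by $O(\omega^6+\omega h)=O(h/L)$. This is at most $h/100$, so the new state is good.

*Progress.* If no $x_j$ changes, (8) gives $|v_j|\le\frac23L^{-3}$ for all $j$. Then $|e_{j+1}|\le|e_j|+\frac13L^{-3}$ for $0\le j\le L$. Summing gives $L^{-2}=|e_{L+1}|\le(L+1)/(3L^3)$, which is false. ∎

**Proof of Theorem 2.3.** Let $t^*$ be the first time at which $x_L\notin[0,1]$. By Lemma 2.2 the partition changes in every iteration up to that time. So $t^*$ is finite, and the run has at least $t^*$ iterations.

Interpolate $x(t)$ linearly on $[0,t^*]$, and put $\delta=2\tau$. Throughout this interval,
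$$|x_{j-1}(t)-F_0(x_j(t))|\le\tau+4\omega+3\kappa\le\delta. \tag{10}$$
Since $x_L(0)=\frac12$, the range of $x_L$ contains an interval $J$ equal to $[0,\frac12]$ or $[\frac12,1]$.

For $q\in J$, define $q_L=q$ and $q_{j-1}=F_0(q_j)$. Call $q$ *safe* if every $q_j$ is at distance more than $2\delta$ from $\{0,\frac12,1\}$. The map $F_0$ preserves Lebesgue measure on $[0,1]$. So the unsafe points have measure at most $8\delta(L+1)\le\frac14$, and the safe points have measure at least $\frac14$.

Fix a safe $q$. We construct time intervals $A_L\supseteq\dots\supseteq A_0$ with $x_j(A_j)=[q_j-\delta,q_j+\delta]$. The interval $A_L$ exists by continuity. Given $A_j$, the function $F_0(x_j(t))$ takes both values $q_{j-1}\pm2\delta$ on it. By (10), $x_{j-1}(A_j)$ contains $[q_{j-1}-\delta,q_{j-1}+\delta]$, and continuity provides $A_{j-1}$.

At the integer time nearest to a point of $A_0$, we have $|x_j-q_j|\le\delta+\kappa<2\delta$ for all $j$. At that time the vectors $(x_j-\frac12)_j$ and $(q_j-\frac12)_j$ have the same signs. Each sign pattern arises from a set of $q$ of measure $2^{-(L+1)}$. Hence at least $2^{L-1}$ patterns occur at integer times, and $t^*\ge2^{L-1}-1$.

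The instance has $O(LW)=O(L^{93})$ points and fits in a square of side $10\ell_L$. After rescaling to the unit square, it tolerates perturbations of size $\rho_L=2^{-L/2}L^{-138}/10$. Choose the largest $L$ with $\rho_L\ge\rho$. Then $L=O(\log(1/\rho))$ and $2^{L+1}>\rho^{-2}(L+1)^{-276}/100$, which proves the theorem. ∎

**Proof of Corollary 2.4.** Apply Theorem 2.3 with $\rho=\sigma\sqrt d\log^C(1/\sigma)$. By Markov's inequality, some point moves by more than $\rho$ with probability at most $nd\sigma^2/\rho^2=o(1)$.

For Bregman divergences we localize, as Manthey and Röglin (2013) did for worst-case bounds. Constants may now depend on $\phi$ and $d$. Let $H$ be the Hessian at the given point $x^*$, and apply the map $u\mapsto x^*+aH^{-1/2}u$ to the rescaled instance. This map commutes with taking means. For bounded $u$ and $u'$, the divergence between their images is $\frac{a^2}2\|u-u'\|^2(1+O(a))$.

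Take $a$ to be a small constant times $h^6$. The distortion is then within the range allowed by Lemma 2.1, so the proof of Theorem 2.3 applies. The tolerated perturbation shrinks by only a factor polynomial in $L$, and we conclude as in the Euclidean case. ∎

## B Proofs of the Upper Bounds from Section 3

**Proof of Lemma 3.2.** Add a variable $y_0$ and the equation $\|x\|^2+\|y\|^2+y_0^2=R^2$. The gradients remain independent whenever $R^2$ is a regular value of $\|x\|^2+\|y\|^2$ on $V$, which holds for almost every $R$. The corresponding events increase to the original one as $R\to\infty$. We may therefore assume that $V$ is compact, with $p\le7s$. Call its defining polynomials $f_1,\dots,f_{p+s}$.

For $I\subseteq[N]$, let $V_I=\{(x_I,y):(x_I,Y_{I^c},y)\in V\}$. By Sard's theorem, $Y_{I^c}$ is almost surely a regular value of the projection $V\to\mathbb R^{I^c}$, for every $I$. In that case the gradients of the $f_a$ with respect to $(x_I,y)$ are independent on $V_I$. In particular, $V_I$ is empty unless $|I|\ge s$.

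Suppose the event in the lemma occurs. Among the points of $V$ minimizing $\|x-Y\|_1$, choose $(x^*,y^*)$ for which $I=\{i:x^*_i\ne Y_i\}$ is smallest. Let $q=|I|\ge s$, and let $\varsigma\in\{\pm1\}^I$ list the signs of $x^*_I-Y_I$. Then $(x_I^*,y^*)$ is a local minimizer of $\langle\varsigma,x_I\rangle$ on $V_I$. Together with its Lagrange multipliers, it belongs to
$$K=\Big\{(x_I,y,\Lambda):\ (x_I,y)\in V_I,\ \ \sum_a\Lambda_a\nabla_{x_I,y}f_a=(\varsigma,0)\Big\}.$$
The set $K$ depends only on $(I,\varsigma,Y_{I^c})$. It is defined by polynomials of degree at most $3$ in $q+2p+s\le16q$ variables, so it has at most $5^{16q}$ components.

Along a smooth path in $K$, the derivative of $\langle\varsigma,x_I\rangle$ is $\sum_a\Lambda_a\frac{d}{dt}f_a=0$. Hence $\langle\varsigma,x_I\rangle$ is constant on each component.

On the component of our point, $\varsigma_i(x_i-Y_i)>0$ for all $i\in I$. Otherwise, follow a path from our point until one of these quantities first vanishes. That gives a point of $V$ at the same $\ell_1$ distance from $Y$ and with a smaller set $I$, contrary to our choice. Thus the entire component satisfies $\|x_I-Y_I\|_1\le r$.

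It follows that $Y_I$ lies in one of at most $5^{16q}$ $\ell_1$-balls of radius $r$ that are determined by $(I,\varsigma,Y_{I^c})$. Each ball has volume $(2r)^q/q!$. The probability is therefore at most
$$\sum_{q\ge s}\binom Nq2^q\,5^{16q}\,\frac{(2r/\sigma)^q}{q!}\le\sum_{q\ge s}b^q,\qquad b=\frac{CNr}{s^2\sigma}.$$
If $b\le\frac12$, the sum is at most $(2b)^s$. If $b>\frac12$, then $(2b)^s>1$ and there is nothing to prove. ∎

**Proof of Lemma 3.3.** A probability bounded by $u^d$ is also bounded by $u^2$, since $d\ge2$ and probabilities are at most one. We use this for (E1) and (E2).

*(E1).* There are at most $(2n+1)^{2d}$ pairs of sets with fewer than $2d$ points in total. For each pair, condition on all its points but one. The event confines that point to a ball of radius $8d\eta$, which has probability at most $(16d\eta/\sigma)^d$. These pairs contribute at most $(Cn^2\vartheta)^d$.

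Now suppose the sets have at least $2d$ points in total. Both means are within $4\eta$ of the separating hyperplane, so the average distance of the points to it is at most $4\eta$. The same is true of the $2d$ closest points. Some coordinate $l$ of the unit normal has magnitude at least $d^{-1/2}$. Moving these $2d$ points onto the hyperplane along coordinate $l$ costs at most $8d^{3/2}\eta$ in $\ell_1$ distance. They then satisfy
$$x_{e,l}=y_l+\sum_{l'\ne l}y_{l'}x_{e,l'}$$
for some $y\in\mathbb R^d$. These $2d$ equations have independent gradients, because each contains its own variable $x_{e,l}$. Apply Lemma 3.2 with $N=2d^2$ and $p=s=d$, and sum over the at most $dn^{2d}$ choices of points and of $l$. The result is again $(Cn^2\vartheta)^d$.

*(E2).* There are at most $(2n+1)^{4d}$ sums. Each has norm at most $\eta$ with probability at most $(2\eta/\sigma)^d$.

*(E3).* There are $O(n^4)$ local relations. Given all the other points, a relation confines a free point to within $9\eta$ of a sphere, and so to within $10\eta$ of a sphere of positive radius. By Lemma 3.2 with $N=d$, $p=0$ and $s=1$, this has conditional probability at most $C\vartheta$. Apply this bound to the free point of the second relation, which does not affect the first, and then to a free point of the first. The total is $O(n^8\vartheta^2)$. ∎

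**Proof of Lemma 3.4.** The clusters before the iteration came from a nearest-center assignment, so any two are separated by a hyperplane. As (E1) fails, their means $c_j$ are more than $4\eta$ apart. The distance $d_e$ from $X_e$ to the bisector of its two centers is its gain divided by twice the distance between them. By (5),
$$\sum_ed_e\le\frac{\varepsilon}{8\eta}\le\frac\eta8. \tag{11}$$

*Degrees.* A balanced vertex has $\|S_j(X)\|\le\eta$. As (E2) fails, its degree exceeds $4d$.

An unbalanced vertex $i$ has at least two distinct neighbors. Indeed, suppose $j$ were its only neighbor. The component of $r_i=\sum_e\pm(X_e-c_i)$ normal to their bisector gives
$$\tfrac12|b_i|\,\|c_i-c_j\|\le\|r_i\|+\sum_ed_e<2\eta,$$
which contradicts $\|c_i-c_j\|>4\eta$. Thus $D\ge2$, and so $z\le m$.

Let $\nu=m-z+1$ be the number of non-tree edges. We verify $s(G)\ge\max\{2,m/4\}$ in three cases.

*Case 1: $o$ is balanced.* Then $m\ge D>4d\ge8$. Hence $z\le2m/D<m/4$ and $d<m/4$, so $s(G)=\nu-d>m/2$.

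*Case 2: $o$ is unbalanced and $D\ge3$.* The root has at least two neighbors, so $z\ge3$ and at most $D-2$ non-tree edges meet it. From $(z-3)(D-3)\ge0$ and $zD\le2m$ we get $z+D\le3+2m/3$. Therefore $s(G)\ge m+3-z-D\ge m/3$. Since $m\ge zD/2>4$, the integer $s(G)$ is at least $2$.

*Case 3: $D=2$.* Both edges at the root belong to the tree, so $s(G)=\nu$.

Call an edge $e$ with endpoints $i,j$ *light* if $\deg i+\deg j\le5$. Let $\mathcal N_e$ be the set of edges meeting $i$ or $j$, which has at most four elements. Both endpoints of a light edge are unbalanced. By (5), the points $A=S_i(X)/b_i$ and $B=S_j(X)/b_j$ are within $\eta$ of $c_i$ and $c_j$, and
$$\big|\,\|X_e-c_i\|-\|X_e-c_j\|\,\big|\le\sqrt\varepsilon\le\eta.$$
So $e$ yields a local relation among the points of $\mathcal N_e$. Its free points are the edges meeting exactly one of $i$ and $j$. Such an edge exists, since $i$ has a second neighbor.

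If $\nu=1$, then $G$ is a cycle. Every vertex is a source or a sink and has two distinct neighbors, so the length is even and at least four. Take four consecutive edges $f,e,e',f'$. Then $f'$ is free for $e'$ and lies outside $\mathcal N_e$, which gives (E3). Hence $\nu\ge2$.

Next, sum $1/\deg i+1/\deg j$ over all edges. The total is $z$. A light edge contributes at most $1$, and any other edge at most $\frac34$. If there are $m_0$ light edges, this gives $m\le4(\nu-1)+m_0$, which suffices when $m_0\le4$.

If $m_0\ge5$, choose light edges $e$ and $e'$ with $e'\notin\mathcal N_e$. As (E3) fails, every free edge of $e'$ lies in $\mathcal N_e$, and every free edge of $e$ lies in $\mathcal N_{e'}$. Their four endpoints then make up all of $G$, so $m\le5\le4\nu$.

This shows that $G$ is overdetermined.

*Distance to $V_G$.* Project each $X_e$ with $e\in E^*$ onto the bisector of its two centers, and keep the centers fixed. By (5) and (11), the residuals $S_j-b_jc_j$ now have total norm at most $2\eta$.

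Process the tree from the leaves toward the root. At each vertex $j\ne o$, shift the point on the edge to its parent so that the residual of $j$ vanishes. Up to sign, this shift is the sum of the earlier residuals over the subtree of $j$, so its norm is at most $2\eta$. No point of $E^*$ moves in this step.

The resulting vector $x$ has $S_j(x)=b_jc_j$ for all $j\ne o$. Set $\gamma_j=c_j$ at balanced vertices, and $w_e=\|c_i-c_j\|^{-2}$. Then $\gamma_j=c_j$ at every endpoint of an edge in $E^*$, so (6) holds. The total $\ell_1$ displacement is at most $\sqrt d\,(2z+\frac18)\eta\le3m\sqrt d\,\eta$. ∎

**Proof of Theorem 3.5.** Fix an overdetermined edge-labeled graph $G$, and let $s=s(G)$. We check the hypotheses of Lemma 3.2 for $V_G$.

The equations (6) have degree at most $3$, and they outnumber the auxiliary variables by exactly $s$. There are at most $2m/(4d)$ balanced vertices, so the number of auxiliary variables is at most $m/2+m\le6s$.

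The linear map $x\mapsto\big((S_j(x))_{j\ne o},\,(x_e)_{e\text{ not in the tree}}\big)$ is invertible, since the tree points can be recovered from the leaves upward. Use these as coordinates. The first equations in (6) are then coordinate functions, and no $\gamma_j$ occurring in (6) depends on a non-tree point $x_e$.

For $e\in E^*$, the variable $w_e$ occurs in only one equation, with derivative $\|\gamma_i-\gamma_j\|^2\ne0$. The variable $x_e$ occurs only in its bisector equation, with gradient $2(\gamma_j-\gamma_i)\ne0$. So the gradients are independent on $V_G$.

Apply Lemma 3.2 in the original coordinates, with $N=md$ and $r=3m\sqrt d\,\eta$. Since $m\le4s$, the proximity described in Lemma 3.4 has probability at most $(C\vartheta)^s$.

It remains to count graphs. The names of the vertices are irrelevant, and distinct renamings give distinct assignments of endpoints to the labeled edges. The number of graphs with $m$ edges and $z\le m$ vertices is thus at most
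$$\binom nm\frac{z^{2m}}{z!}\le\mathrm e^{2m}n^mz^{m-z}.$$
An overdetermined graph has $m-z\le s+D$, because $s\ge\nu-D$ for either type of root. As $zD\le2m$, we get $z^{m-z}\le k^sz^D\le k^s\mathrm e^{2m}$. For a given $s$ there are at most $16s^2$ pairs $(m,z)$. So at most $(Cn^4k)^s$ overdetermined graphs have $s(G)=s$.

Put $u=Cn^4k\vartheta$ with $C$ sufficiently large. By Lemmas 3.3 and 3.4,
$$\mathbb P(\Delta\le\varepsilon)\le3u^2+\sum_{s\ge2}u^s\le5u^2$$
when $u\le\frac12$. The bound $5u^2$ is trivial otherwise. Finally, $u^2=C^2n^9k^2d^3\varepsilon/\sigma^2$. ∎

**Proof of Theorem 3.6.** After the first iteration, $\Psi\le\sum_i\|X_i\|^2\le2nd+2Z$, where $Z=\sigma^{-2}\sum_i\|X_i-\mu_i\|^2$ is chi-squared with $nd$ degrees of freedom. Since $\mathbb E\,\mathrm e^{Z/4}=2^{nd/2}$, we have $Z\le2nd+4n\ln k$ except with probability $k^{-n}$.

Outside this exceptional event, $\Psi\le M:=6nd+8n\ln k$, and so $T(X)\le2+M/\Delta$. In all cases $T(X)\le k^n+1$. Let $K=Cn^9k^2d^3/\sigma^2$ be the coefficient in Theorem 3.5. Then
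$$\mathbb E\,T(X)\le3+\int_0^{k^n}\min\{1,KM/t\}\,dt\le3+KM(1+n\ln k),$$
which is the stated bound.

The bound gives the second claim for $a\ge2$. For $a<2$, the instances of Corollary 2.4 have $\mathrm{poly}(n,k)\,\sigma^{-a}=\sigma^{-a}\,\mathrm{polylog}(1/\sigma)$, while $\mathbb E\,T(X)\ge\sigma^{-2}/\mathrm{polylog}(1/\sigma)$. No such bound can therefore hold as $\sigma\to0$. ∎
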